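# GENERIC DUALITY IN VECTOR NONCONVEX OPTIMIZATION VIA A VARIATIONAL PRINCIPLE FOR THE WHOLE PARETO FRONT

Claude

*Autonomous unpublished manuscript*

Bounded, norm upper semicontinuous problems on closed bounded subsets of $\ell_p$, $1\le p<\infty$, are studied without convexity or weak semicontinuity. One generic linear perturbation makes every such problem with $n$ objectives attain its whole Pareto front if and only if $(n-1)(p-1)<1$. The same inequality decides whether a generic linear perturbation of $n$ inequality constraints removes the duality gap, for a sharp basic function, at all right-hand sides at once. In infinite-dimensional Hilbert space both assertions fail for $n=2$, but hold for every $n$ with quadratic perturbations.

## 1. INTRODUCTION

The nonconvex perturbation duality of Tran Quoc Chien [15] combines a sharp basic function with upper semicontinuity of the value multifunction. Later work on augmented Lagrangians and exact penalties also rests on stability assumptions (see [3, 6, 13]). In [15, Theorem 2.8] stability is derived from reflexivity, coercivity and *weak* semicontinuity of the data. In an infinite-dimensional Hilbert space the last requirement already excludes the objective $\|x\|^2$.

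For one scalar problem there is a well-known substitute. By Stegall's principle [14], a bounded upper semicontinuous function on a closed bounded subset of a space with the Radon–Nikodým property attains its maximum after a generic linear perturbation. Vector variational principles such as those of [2] produce one efficient point. The parametric principles of [1, 4] let the perturbation vary with the parameter. Vector duality needs more: a single perturbation has to serve a continuum of scalar problems, indexed by the points of the Pareto front or by the right-hand sides.

We show that this is possible up to a critical dimension determined by the geometry of the space. For bounded, norm upper semicontinuous problems on closed bounded subsets of $\ell_p$ the results are as follows.

- With $n$ objectives, the whole Pareto front is generically attained in all such problems exactly when $(n-1)(p-1)<1$.
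- With $n$ inequality constraints and any finite number of objectives, strong duality with a sharp basic function holds generically at every right-hand side under exactly the same condition.
- The scalar Lagrangian of $k$ continuous constraints generically attains its supremum for all multipliers if $k(p-1)<2$. For $k\ge2$ this condition is also necessary.

For general Banach spaces we give a sufficient condition in terms of asymptotic smoothness and a necessary condition in terms of compact operators. The latter shows that Stegall's principle does not extend to whole bicriteria fronts in any space containing $\ell_2$.

The positive results come from increasing the volume of the dominated region. That a smoothness exponent limits how many functions can be handled at once is familiar from Fréchet differentiability [8]. The counterexamples borrow an idea from Preiss and Tišer [11] and Matoušek and Matoušková [10]: add a fresh unit vector to each term of a dense sequence, and estimate the measure of the resulting caps. The convex function of Lemma 3.1, which reaches the critical exponent, appears to be new.

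All spaces are real. $V$ is a finite-dimensional space ordered by a closed convex cone $V_+\ne V$ with an interior point $v_+$, and $v>w$ means $v-w\in\operatorname{int}V_+$. The sets $\operatorname{Sup}A$ and $\operatorname{Inf}A$ are the boundaries of $A-\operatorname{int}V_+$ and $A+\operatorname{int}V_+$. The space $\mathbb R^n$ is ordered by a closed convex pointed cone $C$ with nonempty interior. A map $F$ into an ordered space is *upper semicontinuous* if $\{(x,v)\mid F(x)\ge v\}$ is closed. *Generic* means outside a meagre set. We write $p'$ for the exponent conjugate to $p$, and $a_+=\max(a,0)$ for real $a$.

## 2. GENERIC PERTURBATIONAL DUALITY

Given a set $K$ and maps $f:K\to V$, $g:K\to\mathbb R^n$, consider the problems

$$(\mathrm P_q)\qquad \text{Max-Sup } f(K_q),\qquad K_q=\{x\in K\mid g(x)\in q+C\}.$$

The upper bounds of $(\mathrm P_q)$ form the set $U_q=\{v\mid f(x)\not>v\ \ \forall x\in K_q\}$. For the basic function $\psi(q,r)=r|q|v_+$, $r\ge0$, the dual problem of [15] is

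$$(\mathrm D_q)\qquad \text{Min-Inf } D_q,$$

$$D_q=\{v\mid \exists r\ge0:\ f(x)\not>v+\psi(\tilde q-q,r)\quad\forall\tilde q\in\mathbb R^n\ \ \forall x\in K_{\tilde q}\}.$$

Clearly $D_q\subset U_q$. We say that there is *no gap at* $q$ if $U_q+\operatorname{int}V_+\subset D_q$. In that case $D_q+\operatorname{int}V_+=\operatorname{int}U_q$, and so

$$\operatorname{Sup}f(K_q)=\operatorname{Inf}D_q .$$

Put $K^v=\{x\in K\mid f(x)\ge v\}$.

**2.1. Lemma.** Suppose that $f\le v_0$ for some $v_0\in V$, and that $g(K^w)-C$ is closed for all $w$ in a dense subset of $V$. Then there is no gap at any $q$.

*Proof.* Let $v>u\in U_q$, and choose $w$ in the dense subset with $u<w<v$. Then $K^w\cap K_q=\emptyset$, that is, $q\notin g(K^w)-C$. Hence there is $\eta>0$ such that $K^w\cap K_{\tilde q}=\emptyset$ whenever $|\tilde q-q|<\eta$.

Take $r\ge0$ with $v+r\eta v_+\ge v_0$, and suppose that $f(x)>v+r|\tilde q-q|v_+$ for some $x\in K_{\tilde q}$. Then $x\in K^w$, so $|\tilde q-q|\ge\eta$. This gives $f(x)>v_0$, which is impossible. Thus $v\in D_q$. □

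For a bounded set $A\subset\mathbb R^n$, the closure of $A-C$ is $\overline A-C$, and each point of $\overline A$ lies below a maximal one. So $A-C$ is closed exactly when every maximal point of $\overline A$ belongs to $A$. For $A=F(K)$ this means that *the whole Pareto front of $F$ is attained*. Stability and attainment therefore lead to the same question.

**2.2. Definition.** The modulus of asymptotic smoothness of a Banach space $Y$ (see [8]) is

$$\bar\rho_Y(t)=\sup_{\|y\|\le1}\ \inf_Z\ \sup_{u\in Z,\ \|u\|\le1}\|y+tu\|-1,$$

where $Z$ runs over the closed subspaces of finite codimension. A Banach space $X$ has *property* $(A_\gamma)$ if it is isomorphic to a closed subspace of some $Y^*$ with

$$\liminf_{t\to0+}\ t^{-\gamma}\bar\rho_Y(t)=0 .$$

Taking for $Z$ the vectors that vanish on a large finite set of coordinates, one gets $\bar\rho_{\ell_{p'}}(t)\le t^{p'}/p'$ for $1<p<\infty$, and $\bar\rho_{c_0(\Gamma)}(t)=0$ for $t\le1$. Hence closed subspaces of $\ell_p$ have $(A_\gamma)$ for $\gamma<p'$, and $\ell_1(\Gamma)$ has it for every $\gamma$.

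In the rest of this section $X$ is a Banach space, $K$ is a nonempty metric space, and $\iota:K\to X$ is continuous and *proper*. The latter means that a sequence in $K$ whose image converges has a convergent subsequence. The main example is the inclusion of a closed subset of $X$. We abbreviate $T(\iota x)$ to $Tx$, and call a subset of $K$ bounded if its image under $\iota$ is bounded. Under $(A_\gamma)$ we regard $X$ as a subspace of $Y^*$, so that each $y\in Y$ is a functional on $X$.

**2.3. Definition.** A *Lipschitz family* is a function $\varphi:\mathbb R^k\times K\to\mathbb R$, $k\ge0$, such that $\varphi(0,\cdot)$ is bounded and all functions $\varphi(\cdot,x)$ have a common Lipschitz constant $L\ge1$. It is *$\varepsilon$-singular* if, for some $s$ with $|s|\le1/\varepsilon$, the function $\varphi(s,\cdot)$ has a maximizing sequence $(x_j)$ with $\|\iota x_i-\iota x_j\|\ge\varepsilon$ for $i\ne j$.

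**2.4. Lemma.** Let $\varphi$ be a Lipschitz family.

(a) If $\varphi$ is a uniform limit of $\varepsilon$-singular families, then it is $\varepsilon/2$-singular.

(b) If $\varphi$ is not $1/i$-singular for any positive integer $i$, and every $\varphi(s,\cdot)$ is upper semicontinuous, then every $\varphi(s,\cdot)$ attains its supremum.

*Proof.* (a) Let $\varphi_j\to\varphi$, with $\varphi_j$ singular at $s_j$. We may assume $s_j\to s$. An open ball of radius $\varepsilon/2$ contains at most one term of an $\varepsilon$-separated sequence. So we can choose inductively $x_j$ that maximizes $\varphi_j(s_j,\cdot)$ within $1/j$ and satisfies $\|\iota x_i-\iota x_j\|\ge\varepsilon/2$ for $i<j$. Since $\varphi_j(s_j,\cdot)\to\varphi(s,\cdot)$ uniformly, $(x_j)$ is maximizing for $\varphi(s,\cdot)$.

(b) The image of a maximizing sequence has no separated subsequence, so it is totally bounded. By properness the sequence has a cluster point, and this point is a maximizer. □

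**2.5. Lemma.** Let $K$ be bounded and let $\varphi$ be a Lipschitz family. Assume that $X$ has $(A_\gamma)$, where either

(i) $\gamma=k+1$, or

(ii) $\gamma=1+k/2$ and all functions $\varphi(\cdot,x)$ are convex.

Then for all $\varepsilon,\delta>0$ there is $y\in Y$ with $\|y\|\le2\delta$ such that $\varphi+y$ is not $\varepsilon$-singular.

*Proof.* Put $R=\sup_K\|\iota x\|$ and

$$h_y(s)=\sup_{x\in K}\,[\varphi(s,x)+y(x)] .$$

Each $h_y$ is $L$-Lipschitz, and $|h_y-h_0|\le R\|y\|$. Let $B$ and $B'$ be the balls about $0$ in $\mathbb R^k$ of radii $1/\varepsilon+L+1$ and $1/\varepsilon+2L+1$. We write $|B|$ for the volume of $B$; for $k=0$ integration means evaluation. Let $t>0$ be so small that $a=\varepsilon\delta t/3\le1/2$, and let $\beta>\bar\rho_Y(t)$ and $\eta>0$.

*Step 1.* Suppose that $\|y\|\le r$, where $r\ge\delta$, and that $\varphi+y$ is $\varepsilon$-singular at $s_0$ with a sequence $(x_j)$. We claim that there are $\tilde y\in Y$ and a function $l=\varphi(\cdot,x_j)+y(x_j)$ such that

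$$\|\tilde y\|\le(1+\beta)r,\tag{2.5.1}$$

$$h_{\tilde y}\ge h_y-\eta\ \text{ on }B',\tag{2.5.2}$$

$$h_{\tilde y}\ge l+a\ \text{ on }\mathbb R^k,\qquad l(s_0)\ge h_y(s_0)-\eta.\tag{2.5.3}$$

By compactness of $B'$ and the Lipschitz condition, there is a finite set $K_0\subset K$ such that

$$\max_{x\in K_0}[\varphi(s,x)+y(x)]\ge h_y(s)-\eta\qquad\forall s\in B'.$$

Apply Definition 2.2 to $y/r$. This gives a closed subspace $Z$ of finite codimension with $\|y+t\delta u\|\le(1+\beta)r$ for all $u$ in its unit ball. Shrinking $Z$, we may assume that its elements vanish on $K_0$.

The annihilator $Z^\perp\subset Y^*$ is finite-dimensional, while $(\iota x_j)$ is bounded and $\varepsilon$-separated. Hence for all large $j$

$$\|\iota x_j|_Z\|=\operatorname{dist}(\iota x_j,Z^\perp)>\varepsilon/3 .$$

Fix such a $j$ for which the second inequality in (2.5.3) holds. Take $u\in Z$ with $\|u\|\le1$ and $u(x_j)>\varepsilon/3$. Then $\tilde y=y+t\delta u$ has the required properties.

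*Step 2.* In case (i) put $I(y)=\int_Bh_y$. Since $l(s)\ge h_y(s)-\eta-2L|s-s_0|$, relations (2.5.2) and (2.5.3) give

$$h_{\tilde y}(s)-h_y(s)\ge(a-2L|s-s_0|)_+-\eta\qquad\forall s\in B.\tag{2.5.4}$$

In case (ii) put $I(y)=\int_BEh_y$, where

$$Eh(s)=\min_z\,[h(z)+\tfrac12|s-z|^2]$$

is the Moreau envelope. For a convex $L$-Lipschitz $h$, the minimum is attained within distance $L$ of $s$. So (2.5.2) implies $Eh_{\tilde y}\ge Eh_y-\eta$ on $B$.

Let $\xi$ be a subgradient of $l$ at $s_0$, so that $|\xi|\le L$. By (2.5.3),

$$Eh_{\tilde y}(s)\ge l(s_0)+a+\langle\xi,s-s_0\rangle-\tfrac12|\xi|^2,\qquad Eh_y(s)\le l(s_0)+\eta+\tfrac12|s-s_0|^2 .$$

Consequently

$$Eh_{\tilde y}(s)-Eh_y(s)\ge\big(a-\tfrac12|s-s_0-\xi|^2\big)_+-\eta\qquad\forall s\in B.\tag{2.5.5}$$

The positive parts in (2.5.4) and (2.5.5) are supported in $B$. In either case the integral of the positive part equals $\kappa a^\gamma$, with $\kappa>0$ depending only on $k$ and $L$. Choosing $\eta=\kappa a^\gamma/(2|B|)$, we obtain

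$$I(\tilde y)\ge I(y)+ct^\gamma,\qquad c=\tfrac12\kappa(\varepsilon\delta/3)^\gamma.\tag{2.5.6}$$

*Step 3.* Let $N$ be the least integer with $Nct^\gamma>2\delta R|B|$. Since $N=O(t^{-\gamma})$, property $(A_\gamma)$ allows us to choose $t$ and $\beta$ so that $(1+\beta)^N\le2$.

Suppose that $\varphi+y$ is $\varepsilon$-singular whenever $\|y\|\le2\delta$. Starting from $y_0=0$, Steps 1 and 2 produce $y_1,\dots,y_N$ with

$$\|y_i\|\le(1+\beta)^i\delta\le2\delta,\qquad I(y_N)-I(0)\ge Nct^\gamma>2\delta R|B| .$$

This contradicts $|I(y)-I(0)|\le R|B|\,\|y\|$. □

**2.6. Theorem (variational principle for the Pareto front).** Let $X$ have $(A_n)$, let $K$ be bounded, and let $F:K\to\mathbb R^n$ be bounded and upper semicontinuous. Then for generic $T\in\mathcal L(X,\mathbb R^n)$ the set $(F+T)(K)-C$ is closed. Thus $F+T$ attains its whole Pareto front.

*Proof.* Fix $d\in\operatorname{int}C$ and use the scalarization $\sigma(v)=\max\{t\mid v-td\in C\}$ (see [5]). This function is Lipschitz, $\sigma(v+td)=\sigma(v)+t$, and $C=\{\sigma\ge0\}$. For $s\in d^\perp\cong\mathbb R^{n-1}$ put

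$$\varphi_T(s,x)=\sigma(F(x)+Tx-s).$$

This is a Lipschitz family with $k=n-1$. It is upper semicontinuous in $x$, because $F+T$ has a closed hypograph. It depends continuously on $T$ in the uniform metric, and $\varphi_{T+yd}=\varphi_T+y$ for $y\in Y$.

Let $\Sigma_\varepsilon$ be the set of $T$ for which $\varphi_T$ is $\varepsilon$-singular. By Lemma 2.5(i), every $\Sigma_\varepsilon$ has empty interior. By Lemma 2.4(a), $\overline{\Sigma_\varepsilon}\subset\Sigma_{\varepsilon/2}$. Hence $\bigcup_i\Sigma_{1/i}$ is meagre.

For $T$ outside this union, Lemma 2.4(b) shows that $h(s)=\sup_x\varphi_T(s,x)$ is attained for every $s$. Therefore

$$(F+T)(K)-C=\{s+td\mid s\in d^\perp,\ t\le h(s)\},$$

and this set is closed because $h$ is continuous. □

**2.7. Theorem (strong duality).** Let $X$ have $(A_n)$. Let $f:K\to V$ and $g:K\to\mathbb R^n$ be upper semicontinuous, with $f$ bounded above. Assume that every set $K^v$ is bounded and that $g$ is bounded on it. Then for generic $T\in\mathcal L(X,\mathbb R^n)$, the problems $(\mathrm P_q)$ with the constraint map $g+T$ have no gap at any $q\in\mathbb R^n$.

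*Proof.* Let $w$ run over a countable dense subset of $V$. Each $K^w$ is closed in $K$, so Theorem 2.6 applies to $g$ on $K^w$ whenever this set is nonempty. For generic $T$, all the sets $(g+T)(K^w)-C$ are therefore closed. Now apply Lemma 2.1. □

The objective is not perturbed here, and $\dim V$ is unrestricted. For the ordinary Lagrangian the exponent can be lowered.

**2.8. Theorem (attainment in the Lagrangian).** Let $X$ have $(A_{1+k/2})$ and let $K$ be bounded. Let $f:K\to\mathbb R$ be bounded and upper semicontinuous, and let $g:K\to\mathbb R^k$ be bounded and continuous. Then for generic $x^*\in X^*$ the function

$$x\mapsto f(x)+x^*(x)+\langle\lambda,g(x)\rangle$$

attains its supremum on $K$ for every $\lambda\in\mathbb R^k$.

*Proof.* These functions form a Lipschitz family that is affine in $\lambda$. By Lemmas 2.5(ii) and 2.4(a), the set of $x^*$ for which the family is $1/i$-singular is nowhere dense. Lemma 2.4(b) finishes the proof. □

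**2.9. Corollary (Hilbert space).** Let $K$ be a nonempty closed subset of a Hilbert space with orthonormal basis $(e_i)_{i\in\Gamma}$. Under their remaining hypotheses, Theorems 2.6–2.8 hold for all $n$ and $k$ if each linear functional is replaced by a quadratic form $\sum_ia_i\langle x,e_i\rangle^2$, with generic coefficients $a\in\ell_\infty(\Gamma)$.

*Proof.* Take $X=\ell_1(\Gamma)$ and $\iota x=(\langle x,e_i\rangle^2)_i$. This map is continuous, and $\|\iota x\|=\|x\|^2$. If $(\iota x_j)$ converges, then $(x_j)$ is bounded and has uniformly small tails, so it is relatively compact. Thus $\iota$ is proper. □

Theorem 2.6 also says something about convex sets in nonreflexive spaces.

**2.10. Corollary.** Let $X$ have $(A_n)$ and let $K\subset X$ be closed, bounded and convex. Then $T(K)$ is closed for generic $T\in\mathcal L(X,\mathbb R^n)$. In particular, $\ell_1$ has proximinal subspaces of every finite codimension in every equivalent norm.

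*Proof.* For generic $T$, the set $T(K)-C$ is closed for each of the countably many cones $C$ spanned by a rational basis of $\mathbb R^n$. Let $v$ be a boundary point of $\overline{T(K)}$, and let $\lambda\ne0$ be a functional maximized on this set at $v$. One of our cones satisfies $\lambda>0$ on $C\setminus\{0\}$. There is $x\in K$ with $Tx-v\in C$. As $\lambda(Tx-v)\le0$, we get $Tx=v$. Interior points of $\overline{T(K)}$ belong to $T(K)$ by convexity.

If $K$ is the unit ball and $T(K)$ is closed, then every coset of $\ker T$ has an element of least norm. So $\ker T$ is proximinal. Finally, a generic $T$ on $\ell_1$ is surjective. □

By contrast, $c_0$ and many other spaces can be renormed so as to have no proximinal subspace of codimension two [7, 12].

## 3. SHARPNESS OF THE EXPONENTS

Throughout this section $\gamma\ge2$. We first construct a convex function that rises just fast enough to absorb most of the gains offered by the individual coordinates.

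**3.1. Lemma.** There are convex functions $0=W_0\le W_1\le\cdots$ on $\ell_\gamma$, with $W_j$ depending only on $y_1,\dots,y_j$, such that $W=\sup_jW_j$ satisfies

$$W(y)\le\|y\|^\gamma,\qquad\sum_{j=1}^\infty\big(W_{j-1}(y)+|y_j|-W(y)\big)_+^{\gamma-1}\le1 .$$

*Proof.* Define recursively

$$W_j(y)=\min\Big\{t\ge W_{j-1}(y)\ \Big|\ \sum_{i\le j}\big(W_{i-1}(y)+|y_i|-t\big)_+^{\gamma-1}\le1\Big\}.$$

The function $a\mapsto a_+^{\gamma-1}$ is convex and nondecreasing. By induction, the two conditions in braces define a convex set of pairs $(y,t)$. This set is the epigraph of $W_j$, so $W_j$ is convex.

Fix $y$, and put

$$A_j(t)=\sum_{i\le j}(W_{i-1}+|y_i|-t)_+^\gamma,\qquad A_0=0 .$$

Then $A_j(W_{j-1})=A_{j-1}(W_{j-1})+|y_j|^\gamma$. By the minimality of $W_j$, we have $A_j'(t)\le-\gamma$ for $W_{j-1}\le t<W_j$. Hence

$$A_j(W_j)+\gamma W_j\le A_{j-1}(W_{j-1})+\gamma W_{j-1}+|y_j|^\gamma .$$

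Summation gives $\gamma W_j\le\|y\|^\gamma$, which implies the first assertion. The second holds for each partial sum because $W\ge W_j$. □

**3.2. Lemma.** Let $k\ge1$. There are bounded sequences $x_j\in\ell_{\gamma'}$, $c_j\in\mathbb R$ and $s_j\in\mathbb R^k$, with $\|x_i-x_j\|_\infty\ge1$ for $i\ne j$, that have the following property. If $y\in\ell_\gamma$ and $S\in\mathcal L(\ell_{\gamma'},\mathbb R^k)$ have norms at most $1$, and $t_j=c_j+\langle y,x_j\rangle$, then

$$\sum_j(t_j-W(y))_+^{\gamma-1}\le1,\tag{3.2.1}$$

$$(s,W(y))\in\overline{\{(s_j+Sx_j,\,t_j)\mid j\ge1\}}\qquad\text{whenever }|s|\le2.\tag{3.2.2}$$

*Proof.* For each $i$ take a countable dense subset of the unit ball of $\ell_\gamma^i$. At each of its points choose an affine minorant $c+\langle\cdot,w\rangle$ of $W_i$ that is exact there, with $w$ supported in $\{1,\dots,i\}$. Since $0\le W_i\le2^\gamma$ on the ball of radius $2$, we have $\|w\|_{\gamma'}\le2^\gamma$ and $-2^\gamma\le c\le0$. These minorants, together with $0$, form a countable family whose supremum on the unit ball of $\ell_\gamma$ is $W$.

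Pair every minorant with every point of a countable dense subset of the ball of radius $2^\gamma+2$ in $\mathbb R^k$. Arrange the resulting triples in a sequence $(c_j,w_j,s_j)$ so that each occurs infinitely often, and so that the $j$-th minorant either is $0$ or was chosen for some $W_i$ with $i<j$. This is possible because the zero minorant can be inserted at will.

Put $x_j=w_j+e_j$, where $e_j$ is the $j$-th unit vector. For $i<j$, the $j$-th coordinate of $x_j-x_i$ equals $1$. Moreover $t_j\le W_{j-1}(y)+|y_j|$, so (3.2.1) follows from Lemma 3.1.

Fix a minorant $(c,w)$ and a point $s$ with $|s|\le2$. Since $|s-Sw|\le2^\gamma+2$, there are indices $j\to\infty$ with $(c_j,w_j)=(c,w)$ and $s_j\to s-Sw$. We have $y_j\to0$ and $Se_j\to0$. Along these indices, therefore,

$$(s_j+Sx_j,\ t_j)\to(s,\ c+\langle y,w\rangle).$$

Letting $c+\langle y,w\rangle$ tend to $W(y)$ gives (3.2.2). □

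**3.3. Theorem (persistent nonattainment and gaps).** Suppose that there is a noncompact bounded operator from $\ell_{\gamma'}$ into the Banach space $X$.

(a) Let $\gamma=n\ge2$. There are a closed bounded set $K\subset X$ and $F\in\mathcal L(X,\mathbb R^n)$ such that, for every $G$ in a neighbourhood of $F$, the set

$$\overline{G(K)}\setminus(G(K)-C)$$

has positive $(n-1)$-dimensional Hausdorff measure.

(b) Let $\gamma=n\ge2$. There is a problem on a closed bounded subset of $X$, with one Lipschitz objective and $n$ linear constraints, that has the following property. After every sufficiently small linear perturbation of the constraints, the duality gap is at least $1$ at some strictly feasible right-hand side. This holds for every basic function that is continuous and zero at $q=0$.

(c) Let $\gamma=1+k/2$ with $k\ge2$. There are a closed bounded set $K\subset X$, $f\in X^*$ and $g\in\mathcal L(X,\mathbb R^k)$ with the following property. For every sufficiently small $x^*\in X^*$, the function $f+x^*+\langle\lambda,g\rangle$ fails to attain its supremum on $K$ for a set of $\lambda$ of positive measure.

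*Proof.* Since $\ell_{\gamma'}$ is reflexive, it contains a weakly null sequence whose image stays away from $0$. By the Bessaga–Pełczyński selection principle [9], some subsequence is equivalent to the unit vector basis and has a basic image. So there is a bounded operator $J:\ell_{\gamma'}\to X$ such that $(Je_j)$ is a basic sequence bounded away from $0$. In particular, $\|Jz\|\ge c\|z\|_\infty$ for some $c>0$.

In (a) and (b) put $k=n-1$. Splitting off $k+1$ coordinates, we write the elements of $\ell_{\gamma'}$ as pairs $(v,x)\in\mathbb R^{k+1}\times\ell_{\gamma'}$. The Hahn–Banach theorem gives $F\in\mathcal L(X,\mathbb R^{k+1})$ with $FJ(v,x)=v$. Take the sequences of Lemma 3.2, and let $\omega$ be the volume of the unit ball of $\mathbb R^k$.

(a) Since $C$ is closed and pointed, we may choose the coordinates of $\mathbb R^n$ so that $C\subset\{(s,t)\mid2|s|\le t\}$. The set

$$K=\{J((s_j,c_j),x_j)\mid j\ge1\}$$

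is bounded and uniformly discrete, hence closed. If $G$ is close to $F$, then

$$GJ(v,x)=A\big(v+(Sx,\langle y,x\rangle)\big),$$

where $\|S\|\le1$, $\|y\|\le1$, and $A$ is so close to the identity that $A^{-1}C\subset\{(s,t)\mid|s|\le t\}$.

By (3.2.2), all points $A(s,W(y))$ with $|s|\le2$ lie in $\overline{G(K)}$. If such a point belongs to $G(K)-C$, then for some $j$

$$|s-s_j-Sx_j|\le t_j-W(y).$$

Here $k=\gamma-1$, so by (3.2.1) the points $s$ of this kind have measure at most $\omega$. The ball $|s|\le2$ has measure $2^k\omega>\omega$, which proves (a).

(b) As $F$ is surjective, there is $x_0\in X$ with $Fx_0-\overline{F(K)}\subset\operatorname{int}C$. By compactness, the same inclusion holds for all $G$ close to $F$. On $K\cup\{x_0\}$ put $f(x_0)=0$ and $f=1$ elsewhere, and take $G$ as the constraint map.

Let $q$ belong to the set in (a). Then $x_0$ is the only feasible point of $(\mathrm P_q)$, and it is strictly feasible. So the primal value is $0$. On the other hand, there are points $\tilde q\in G(K)$ arbitrarily close to $q$, and at each of them the value is $1$. A dual feasible pair $(r,v)$ must satisfy $v+\psi(\tilde q-q,r)\ge1$ at these points. Letting $\tilde q\to q$ gives $v\ge1$.

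(c) Write $F=(g,f)$ and put

$$K=\{J((s_j,\ c_j-\tfrac12|s_j|^2),\,x_j)\mid j\ge1\}.$$

For small $x^*$ we have

$$(f+x^*)J((z,t),x)=\alpha\big(t+\langle\mu,z\rangle+\langle y,x\rangle\big)$$

with $\alpha>0$, $\mu\in\mathbb R^k$ and $\|y\|\le1$. Put $s=\mu+\lambda/\alpha$. At the $j$-th point of $K$, the Lagrangian divided by $\alpha$ equals

$$t_j+\tfrac12|s|^2-\tfrac12|s-s_j|^2 .$$

If $|s|\le2$, then by (3.2.2) with $S=0$ its supremum is at least $W(y)+\frac12|s|^2$. Attainment at the $j$-th point therefore requires $|s-s_j|^2\le2(t_j-W(y))$. Here $k/2=\gamma-1$, so by (3.2.1) such points $s$ have measure at most $2^{k/2}\omega<2^k\omega$. □

**3.4. Theorem (critical dimension).** Let $X$ be an infinite-dimensional closed subspace of $\ell_p$, $1\le p<\infty$, and let $n\ge1$. The following are equivalent.

(i) For every nonempty closed bounded $K\subset X$ and every bounded upper semicontinuous $F:K\to\mathbb R^n$, the map $F+T$ attains its whole Pareto front for generic $T\in\mathcal L(X,\mathbb R^n)$.

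(ii) For every nonempty closed bounded $K\subset X$ and all bounded upper semicontinuous $f:K\to V$ and $g:K\to\mathbb R^n$, the problems with constraint map $g+T$ have no gap at any $q$, for generic $T$.

(iii) $(n-1)(p-1)<1$.

The equivalence remains true if "generic $T$" is replaced by "some $T$ of arbitrarily small norm". For $k\ge2$, the conclusion of Theorem 2.8 holds for all its data on closed bounded subsets of $X$ if and only if $k(p-1)<2$.

*Proof.* Condition (iii) means $n<p'$, and $k(p-1)<2$ means $1+k/2<p'$. If $\gamma<p'$, then $X$ has $(A_\gamma)$, and Theorems 2.6–2.8 apply.

If $\gamma\ge p'$, then $\gamma'\le p$, and the inclusion $\ell_{\gamma'}\to\ell_p$ is bounded and noncompact. Moreover, $X$ contains an isomorphic copy of $\ell_p$ (see [9]). Since $n\ge p'$ forces $n\ge2$, Theorem 3.3 applies. In its part (b), replace $f$ by $fv_+$ to obtain a $V$-valued objective. □

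**3.5. Corollary.** Assertions (i) and (ii) of Theorem 3.4 fail for every $n\ge2$ in any Banach space containing an isomorphic copy of $\ell_2$, and in particular in every $L_p[0,1]$. In an infinite-dimensional Hilbert space, the conclusion of Theorem 2.8 holds for all its data with $k=1$, and fails for some data for every $k\ge2$.

*Proof.* For $\gamma\ge2$ the inclusion $\ell_{\gamma'}\to\ell_2$ is noncompact, so Theorem 3.3 applies. The Rademacher functions span a copy of $\ell_2$ in $L_p$ for $p<\infty$, and $L_\infty$ contains every separable Banach space. Finally, a Hilbert space has $\bar\rho(t)\le t^2/2$, and hence has $(A_{3/2})$. □

**3.6. Remark.** For an arbitrary Banach space and $n\ge2$, property $(A_n)$ is sufficient for (i) and (ii), and compactness of all operators $\ell_{n'}\to X$ is necessary. We do not claim that either condition is a characterization in this generality. Nor have we proved that the exponent $3/2$ in Theorem 2.8 is sharp for $k=1$.
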